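# Computational Limits of Discrete Denoising Under Channel Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract**

A denoiser that knows neither the source nor the memoryless channel can be judged by its worst-case loss over the source-channel pairs consistent with the noisy statistics. Gemelos, Sigurjónsson and Weissman implemented the resulting minimax denoiser for channels described by one scalar. We determine how far this can be extended under Hamming loss. Suppose the channel is known only to alter each symbol with probability at most $U<1/2$. Leaving the data untouched is then within a factor of two of minimax. We show that, when the alphabet may grow and unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time denoiser is guaranteed to improve on this by a fixed margin. This holds even if the denoiser is given the exact law of a noisy Markov process on which a symbol-by-symbol rule nearly halves the loss. For a polytope of such channels with $d$ parameters, the minimax rule can be computed from a $B$-bit input in time $B^{O(d)}$. Under the randomized Exponential Time Hypothesis, we exhibit natural polytopes of arbitrarily large dimension for which any fixed improvement requires time $B^{\Omega(d)}$, even on a fixed alphabet. Finally, we show unconditionally that every nonempty compact set of invertible channels with a common interior output distribution, together with the channels it trivially forces, is the feasible set of some stationary ergodic process.

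## I. INTRODUCTION

The discrete universal denoiser of [17] attains optimum performance for an unknown source observed through a known invertible channel. When the channel is also unknown, many source-channel pairs may explain the same noisy process, and [7] constructs denoisers that asymptotically minimize the worst loss over these pairs. Their implementation is the subject of [6]. For the binary symmetric channel, that paper finds the interval of feasible crossover probabilities by bisection and then solves three convex programs. For other scalar families it proposes simulated annealing.

On an alphabet of $M$ letters, however, a channel has $M(M-1)$ parameters. The direct analogue of the assumption that the crossover probability is at most $U$ is that every letter is altered with probability at most $U$. We ask whether efficient minimax denoising survives under this assumption.

Under standard complexity hypotheses it does not, even approximately. The "say what you see" scheme has at most twice the minimax loss, and no polynomial-time algorithm guarantees a smaller constant factor. Moreover, the exponent of the running time needed to beat this scheme is linear in the number of channel parameters. The lower bound applies to every randomized denoiser, whether or not it uses a sliding window or estimates the channel.

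In the processes we construct, almost all of the signal is i.i.d. on three letters $c,e_0,e_1$, and either $e_0$ or $e_1$ might be a corrupted $c$. A denoiser gains nothing unless it knows which. The remainder consists of rare words. These force any channel that turns $c$ into $e_i$ to carry, in its other entries, a satisfying assignment of a Boolean formula $\Phi_i$.

Later work on unknown channels includes iterative channel estimation [1], identifiability conditions [12], and mixture strategies for families of joint distributions [5]. We know of no earlier computational lower bound for the criterion of [6], [7]. The closest results concern nonnegative matrix factorization. Fitting a simplex between a point set and a polytope is NP-hard [16], and [2] gives an algorithm and an Exponential Time Hypothesis lower bound in terms of the dimension. Encoding polynomial constraints in a factorization also underlies [15]. These results concern the existence of an exact factorization. In our problem one always exists, since the noiseless channel is feasible, and the task is to force a constant gap in the loss of an arbitrary denoiser.

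Section II fixes notation. Section III states the complexity bounds and proves the upper one, which uses real algebraic geometry in the manner of [2]. Section IV encodes a formula in the set of feasible channels, and Section V builds the noisy process and completes the lower bound. Section VI shows what becomes of the interval of feasible channels when there are several parameters. Section VII concludes.

## II. DEFINITIONS AND NOTATION

All signals take values in an alphabet $\mathcal A$ of size $M$. Distributions are row vectors, $\|\cdot\|$ is the $\ell_1$ norm, $[a]$ is the unit vector at the letter $a$, and $[S]=\sum_{a\in S}[a]$. A channel is a stochastic matrix $\Pi$, applied independently to each symbol.

Fix a rational $U\in(0,1/2)$ and put

$$\rho=\frac U{1-U},\qquad \beta=\frac U{1+U},\qquad C=\frac1{1-2U}.$$

For $2\le r\le M$, let $\Delta_r$ be the set of channels with all diagonal entries at least $1-U$ that confuse only the first $r$ letters with one another. It is a polytope of dimension $d=r(r-1)$. The set $\Delta_M$ imposes only the bound on the diagonal.

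Every $\Pi\in\Delta_M$ has an inverse $W$, and

$$\|QW^{\otimes n}\|\le C^n\|Q\|,\qquad W(a,a)\ge1. \tag{1}$$

The first bound follows from the Neumann series, since the rows of $I-\Pi$ have norm at most $2U$. For the second, let $w$ be column $a$ of $W$ and let $x$ maximize $|w(x)|$. By diagonal dominance, $(\Pi w)(x)$ is nonzero and has the sign of $w(x)$. Hence $x=a$, $w(a)>0$, and $1=(\Pi w)(a)\le w(a)$. Since $\Delta_M$ is convex and contains $I$, we also have $\det\Pi>0$.

We say that $\Pi$ *explains* a vector $Q$ on $\mathcal A^n$ *within* $\gamma$ if $\|Q-P\Pi^{\otimes n}\|\le\gamma$ for some nonnegative vector $P$. When $\gamma=0$ we just say that $\Pi$ explains $Q$. Given a stationary noisy process $P_{\mathbf Z}$, an invertible channel is *$l$-feasible* if it explains $P_{Z^l}$. It is *feasible* if this holds for all $l$, in which case a unique stationary input $P_{\mathbf X}$ produces $P_{\mathbf Z}$. We write $N=M^l$.

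For an uncertainty set $\Delta$, the worst-case loss of a randomized $n$-block denoiser is

$$\mathcal L(\hat X^n)=\sup_{\Pi\in\Delta\text{ feasible}}\ \frac1n\sum_{p=1}^n\Pr\{\hat X_p\ne X_p\}. \tag{2}$$

This is the unconditional criterion of [6, Section VIII]. Let $\sigma$ be its value for the "say what you see" scheme $\hat X^n=Z^n$. Let $\mu$ be the infimum of the worst-case error probability over all sliding window rules.

Suppose that $I\in\Delta\subseteq\Delta_M$. We have
$$\Pr\{X_p\ne Z_p\}\le\Pr\{X_p\ne\hat X_p\}+\Pr\{\hat X_p\ne Z_p\},$$
and the last term is the error probability under the noiseless channel. Therefore

$$\sigma/2\le\mu\le\sigma\le U. \tag{3}$$

Finally, let $f$ be a randomized rule with window length $2k+1\le l$. For an $l$-feasible channel, its error probability is

$$G_k(f,\Pi)=\sum_{x,z\in\mathcal A^{2k+1}}\big(P_{Z_{-k}^k}W^{\otimes(2k+1)}\big)(x)\;\Pi^{\otimes(2k+1)}(x,z)\,\big(1-f(z)[x_0]\big).$$

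Let $J_{k,l}(f)$ be the maximum of $G_k(f,\Pi)$ over the $l$-feasible $\Pi\in\Delta$, and let $\mu_{k,l}=\min_fJ_{k,l}(f)\ge\mu$. The denoiser of [6], [7] minimizes $J_{k,l}$, with empirical distributions in place of the true ones.

## III. THE COST OF THE MINIMAX CRITERION

### A. Computation for a Fixed Number of Parameters

*Theorem 1:* Let $\Delta=\{\Pi(\theta):\theta\in\Theta\}$ satisfy $I\in\Delta\subseteq\Delta_M$, where $\Pi(\cdot)$ is a rational affine map and $\Theta\subset\mathbb R^d$ is a polytope given by rational inequalities. Suppose that $\Delta$ and a rational table of $P_{Z^l}$ are described by $B$ bits in total. For $2k+1\le l$ and $0<\epsilon<1$, a rule $f$ with $J_{k,l}(f)\le\mu_{k,l}+\epsilon$ can be computed in time $B^{O(d)}\log^{O(1)}(2/\epsilon)$.

**Proof:** Write $W=\operatorname{adj}\Pi/\det\Pi$ and clear the positive denominators. The statement $J_{k,l}(f)\ge\lambda$ becomes the solvability in $\theta$ of $O(B)$ polynomial inequalities of degree at most $lM\le B$. Their coefficients can be found by interpolation.

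A system of $s$ inequalities of degree $g$ in $d$ variables, with $L$-bit coefficients, can be decided in time $(sg)^{O(d)}L^{O(1)}$ [14]. Bisection on $\lambda$ therefore evaluates $J_{k,l}(f)$ in time $B^{O(d)}$ times a polynomial in the bit lengths of $f$ and of the required precision.

As a maximum of affine functions of $f$, the function $J_{k,l}$ is defined and convex on the whole ambient space. It is also $1$-Lipschitz in the maximum norm. A convex function given by an evaluation oracle can be minimized to accuracy $\epsilon$ over a product of simplices in oracle time polynomial in the dimension and $\log(2/\epsilon)$ [8, Theorem 4.3.13]. □

In particular, the $M$-ary symmetric channel with error probability in $[0,U]$ can be handled in polynomial time for all $M$, without simulated annealing.

### B. A Matching Lower Bound

Fix a rational $\epsilon\in(0,\beta/8]$. An *instance* with parameters $(M,r,l)$ is a stationary, irreducible, aperiodic Markov process of order $l-1$, together with the uncertainty set $\Delta_r$. The process is completely specified by its rational table $P_{Z^l}$, and $B$ again denotes the input length. We call the instance *denoisable* if

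$$\sigma\ge\beta-\epsilon\qquad\text{and}\qquad\mu_{0,l}\le\beta/2+\epsilon. \tag{4}$$

On such an instance, the symbol-by-symbol version of the denoiser of [6], [7] nearly halves the loss, which by (3) is the most that can be gained.

A *denoising algorithm* reads the table, deterministically chooses a block length $n$, reads $Z^n$, and writes $\hat X^n$, possibly using randomness. We call it *improving* if

$$\mathcal L(\hat X^n)\le\sigma-\epsilon \tag{5}$$

on every denoisable instance in the parameter range considered. Theorem 1 gives an improving algorithm that runs in time $B^{O(d)}$.

The randomized Exponential Time Hypothesis (ETH) [9], [3] asserts that, for some $\eta>0$, no randomized algorithm with error probability at most $1/3$ decides 3-SAT on $\nu$ variables in time $O(2^{\eta\nu})$.

*Theorem 2:* Fix $U$ and $\epsilon$ as above.

1) Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, there is no polynomial-time improving algorithm for $r=M$, $l=13$ and growing $M$.

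2) Under the randomized ETH there are constants $\alpha>0$ and $r_0$ such that, with $d=r(r-1)$, no improving algorithm runs in time $O(B^{\alpha d})$ in any one of the following ranges:

   (a) $r=M$, $l=13$, and $M$ grows;

   (b) $M\ge r\ge r_0$ are fixed, and $l$ grows;

   (c) $r\ge r_0$ is fixed, $l=13$, and $M$ grows.

By (4), an algorithm that guarantees $\mathcal L\le(2-\zeta)\mu$ for a fixed $\zeta>0$ is improving once $\epsilon$ is small enough. So is one that guarantees $\mathcal L\le\mu+\beta/2-\zeta$. By (3), "say what you see" guarantees both $2\mu$ and $\mu+U/2$. Under the hypothesis of part 1, this scheme thus has the best constant approximation ratio attainable in polynomial time. Its additive guarantee is best up to the factor $1+U$.

## IV. CHANNELS CONSISTENT WITH A LIST OF TESTS

Let $m\ge1$, let $D\ge2$ be a power of two, and let $\Phi_0,\Phi_1$ be formulas with at most three literals per clause, each on $\nu=m^2\log_2D$ variables. Put

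$$\tau=\frac\epsilon{20},\qquad\kappa=\frac\rho{m^2D},\qquad K=\frac{13}{\kappa^3},\qquad\gamma=\frac{\rho\tau}{400\,K\,C^6(14m)^5}. \tag{6}$$

We use $4m+5$ letters: $c,e_0,e_1$ and, for $i=0,1$, disjoint sets $S_i$ and $T_i$ of sizes $m+1$ and $m$. One letter $s_i^*\in S_i$ is distinguished. Let $\mathcal B_i=S_i\cup T_i\cup\{c,e_0,e_1\}$.

### A. Construction of the Tests

Following a standard device (see, e.g., [10]), split the variables of $\Phi_i$ into $m^2$ groups of equal size. Index the groups by pairs $(s,t)\in(S_i\setminus\{s_i^*\})\times T_i$. An assignment is then an array of integers $y_{st}\in\{0,\dots,D-1\}$.

The *constraints* of $\Phi_i$ are the polynomials $y_{st}$ and $D-1-y_{st}$ for every group, together with the polynomials

$$\sum_{p=1}^3(y_{s_pt_p}-\bar y_p)^2-1. \tag{7}$$

We include (7) for every triple of groups, with repetitions allowed, and every consistent choice of values $\bar y_1,\bar y_2,\bar y_3$ for them that falsifies some clause. There are at most $2m^2+m^6D^3$ constraints.

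*Claim 1:* A satisfying assignment makes all constraints nonnegative. Conversely, if a real array makes all constraints at least $-1/5$, then $\Phi_i$ is satisfiable.

**Proof:** A satisfying assignment differs from every falsifying triple by at least $1$ in some coordinate. For the converse, round each entry to a nearest integer. The linear constraints put the result in $\{0,\dots,D-1\}$. If the rounded assignment falsified a clause, the corresponding polynomial (7) would be at most $3/4-1<-1/5$ at the real array. □

By listing groups repeatedly, we can write each constraint $\phi$ as a multi-affine function of six slots:

$$\phi(y)=\sum_{A\subseteq\{1,\dots,6\}}\phi_A\prod_{p\in A}y_{s_pt_p},\qquad\sum_A|\phi_A|\kappa^{-|A|}\le3(\kappa^{-1}+D)^2+1\le K\kappa. \tag{8}$$

The last step uses $D\le\kappa^{-1}$. For $i\in\{0,1\}$ and $t\in T_i$, define

$$\begin{aligned}
a_i&=[S_i]+(\rho/m)[T_i],\\
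b_t&=[t]+\rho[c]+\rho^2[e_{1-i}],\\
g_t&=[T_i\setminus\{t\}]+2m[c]+4m[e_0]+4m[e_1],\\
u_t&=a_i+g_t,\qquad v_i=u_t+[t].
\end{aligned}$$

The vector $v_i$ does not depend on $t$, and $\|v_i\|\le14m$. For a constraint $\phi$ of $\Phi_i$, let $h^A_p=-\kappa^{-1}[s_p]$ if $p\in A$, and $h_p^A=[t_p]$ otherwise. Define

$$H_\phi=\sum_A\phi_A\,h_1^A\otimes\dots\otimes h_6^A,\qquad Q_\phi=H_\phi+K\sum_{p=1}^6v_i^{\otimes(p-1)}\otimes u_{t_p}\otimes v_i^{\otimes(6-p)}. \tag{9}$$

We call the second term of $Q_\phi$ the *slack*. Its role is to make every word except $(t_1,\dots,t_6)$ irrelevant to feasibility. Both terms are supported on $\mathcal B_i^6$. There the slack is at least $K\kappa$, while $|H_\phi|\le K\kappa$ by (8). Hence $Q_\phi\ge0$.

The list $\mathcal T$ of *tests* consists of $[e_0]$, $[e_1]$, and all the vectors $a_i$, $b_t$, $g_t$ and $Q_\phi$. It has at most $14m^6D^3$ members. Each is nonnegative and nonzero, with norm at most $7K(14m)^6$.

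### B. From Assignments to Channels

Let $y$ satisfy $\Phi_j$. For $t\in T_j$, set $y_{s_j^*t}=mD-\sum_{s\ne s_j^*}y_{st}\in[0,mD]$. Define a matrix $R$ by its rows

$$R_s=[s]+\kappa\sum_{t\in T_j}y_{st}[t]\ \ (s\in S_j),\qquad R_t=[t]+\rho[c]\ \ (t\in T_j),\qquad R_c=[c]+\rho[e_j], \tag{10}$$

and $R_a=[a]$ for all other letters. The off-diagonal entries of each row sum to at most $\rho$. Normalizing the rows therefore gives a channel with diagonal entries at least $1/(1+\rho)=1-U$. We call it the *planted channel*.

*Claim 2:* The planted channel explains every test, including those built from $\Phi_{1-j}$.

**Proof:** The matrix $R$ is triangular with unit diagonal in a suitable order of the letters, so its rows form a basis. We must show that each test has nonnegative coordinates in this basis or in its sixth tensor power.

First, $[e_i]=R_{e_i}$. Also $a_j=\sum_{s\in S_j}R_s$, because $\kappa mD=\rho/m$, and $a_{1-j}$ involves only letters with $R_a=[a]$. Next,

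$$b_t=R_t+\rho^2R_{e_{1-j}}\quad(t\in T_j),\qquad b_t=R_t+\rho R_c\quad(t\in T_{1-j}).$$

For the remaining tests, invert (10):

$$[c]=R_c-\rho R_{e_j},\qquad[t]=R_t-\rho[c],\qquad[s]=R_s-\kappa\sum_{t\in T_j}y_{st}[t],$$

where $t\in T_j$ and $s\in S_j$. Thus every unit vector has coordinates of absolute value at most $1$. Also, a vector supported on $\mathcal B_i$ has coordinates supported on $\mathcal B_i$. Substitution gives the following for $t\in T_i$.

- The coordinates of $g_t$ vanish on $S_i\cup\{t\}$ and are at least $1$ on the rest of $\mathcal B_i$.
- The coordinates of $v_i$ are at least $1$ on $\mathcal B_i$.
- The coordinates of $u_t$ are at least $1$ on $\mathcal B_i\setminus\{t\}$. The coordinate at $t$ is $0$ if $i=j$, and is $\rho/m\ge\kappa$ otherwise.

By (8), the coordinates of $H_\phi$ have absolute value at most $K\kappa$. If $\phi$ belongs to $\Phi_{1-j}$, the slack has coordinates at least $K\kappa$ throughout $\mathcal B_{1-j}^6$, which suffices. If $\phi$ belongs to $\Phi_j$, the slack has coordinates at least $K$ on $\mathcal B_j^6$, except at $(t_1,\dots,t_6)$, where its coordinate is zero. At that word the coordinate of $H_\phi$ is $\phi(y)\ge0$, because $-\kappa^{-1}[s]$ has coordinate $y_{st}$ at $t$. □

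### C. From Channels to Assignments

The converse must hold for every channel in $\Delta_M$, with no assumption on its pattern of zeros.

*Claim 3:* Let $\Pi\in\Delta_M$ explain every test within $\gamma$. Then $\Pi(e_i,e_i)\ge1-2\gamma$ for $i=0,1$. Moreover, if $\Pi(c,e_i)\ge\tau$, then $\Phi_i$ is satisfiable.

**Proof:** Let $Q$ be a single-letter test, let $O$ be the set where it vanishes, and let $P\ge0$ satisfy $\|Q-P\Pi\|\le\gamma$. Since the diagonal of $\Pi$ exceeds $1/2$,

$$\sum_xP(x)\Pi(x,O)\le\gamma,\qquad P(O)\le2\gamma,\qquad\big|\|P\|-\|Q\|\big|\le\gamma. \tag{11}$$

For $Q=[e_i]$, this gives $P(e_i)\ge1-3\gamma\ge1/2$ and $P(e_i)(1-\Pi(e_i,e_i))\le\gamma$. The first assertion follows.

Now assume $\Pi(c,e_i)\ge\tau$ and fix $t\in T_i$. The test $b_t$ vanishes at $e_i$, so its vector $P$ has $P(c)\le\gamma/\tau$. It also has $\|P\|\le4$. Splitting $(P\Pi)(c)$ into the contributions of $t$, $c$, $e_{1-i}$ and $O$, we obtain

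$$\rho-\gamma\le(P\Pi)(c)\le4\Pi(t,c)+\gamma/\tau+8\gamma+2\gamma.$$

Since $\gamma\le\rho\tau/24$, it follows that $\Pi(t,c)\ge\rho/8$.

The test $a_i$ vanishes at $c$, so its vector $P$ has $P(t)\le8\gamma/\rho$. The test $g_t$ vanishes at $t$, so its vector $P$ has $P(t)\le2\gamma$. In both cases $\|QW-P\|\le C\gamma$ by (1). Adding the two estimates gives

$$|(u_tW)(t)|\le8\gamma/\rho+2\gamma+2C\gamma\le12C\gamma/\rho\qquad(t\in T_i). \tag{12}$$

Define the real array
$$\hat y_{st}=-\frac{W(s,t)}{\kappa\,W(t,t)}.$$
Let $\phi$ be a constraint of $\Phi_i$, and evaluate $Q_\phi W^{\otimes6}$ at $(t_1,\dots,t_6)$. By (1), the value is at least $-C^6\gamma$. The term $H_\phi$ contributes exactly $\phi(\hat y)\prod_pW(t_p,t_p)$. By (1) and (12), the slack contributes at most $6K(14mC)^5\cdot12C\gamma/\rho$. Hence, by (6),

$$\phi(\hat y)\prod_{p=1}^6W(t_p,t_p)\ge-\frac{73\,K\,C^6(14m)^5\,\gamma}{\rho}>-\frac15.$$

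The product is at least $1$ by (1), so $\phi(\hat y)>-1/5$. Claim 1 completes the proof. □

## V. THE NOISE-CORRUPTED SOURCE AND THE REDUCTION

From now on, multiplicative constants may depend on $U$ and $\epsilon$, but the exponents in $N^{O(1)}$ are absolute.

### A. Construction of the Source

Let $M\ge r\ge50$ and $l\ge13$. Take $m=\lfloor r/10\rfloor$, and let $D$ be the largest power of two with $D^3\le(M/2)^{l-12}$. Then $D\ge2$, and for an absolute constant $c_1>0$,

$$\nu=m^2\log_2D\ge c_1\,d\log_2N. \tag{13}$$

Place the $4m+5\le r/2$ letters of Section IV among the first $r$ letters, and let $\mathcal H$ be the set of all remaining letters. Since $|\mathcal H|\ge M/2\ge5m$, we have $|\mathcal H|^{l-6}\ge(5m)^6D^3\ge|\mathcal T|$. Each test can therefore be assigned its own *header* in $\mathcal H^{l-6}$.

Let $\mathbf Z$ be the stationary concatenation of i.i.d. phrases of the following two kinds.

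- With probability $1-\tau/l$, a phrase is one letter drawn from $q=([c]+\rho[e_0]+\rho[e_1])/(1+2\rho)$.
- With probability $\tau/l$, a test $Q$ is chosen uniformly. The phrase is its header, followed by a body of one or six letters drawn from $Q/\|Q\|$.

A given position lies in a test phrase with probability at most $\tau$. Since $q(e_i)=\beta$,

$$|\Pr\{Z_1=e_i\}-\beta|\le\tau,\qquad\Pr\{Z_1\notin\{c,e_0,e_1\}\}\le\tau. \tag{14}$$

The headers are exactly the maximal runs of letters from $\mathcal H$, and phrases have length at most $l$. The last $l-1$ letters thus determine whether a phrase is unfinished and, if so, its letters so far. Hence $\mathbf Z$ is Markov of order $l-1$. It is irreducible and aperiodic on its support, since every state communicates with $c\cdots c$, which has a self-loop. Its table can be computed from $\Phi_0,\Phi_1$ in time $N^{O(1)}$.

Let $\psi_i$ be the map that sends $e_i$ to $c$ and fixes all other letters. Let $f_i$ be the rule that applies $\psi_i$ with probability $1/2$ and otherwise says what it sees. Put

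$$\xi=\frac{\gamma\tau}{2l\,|\mathcal T|\max_{Q\in\mathcal T}\|Q\|},$$

so that $1/\xi=N^{O(1)}$ and $\xi\le\gamma\le\tau/2$.

*Claim 4:* Suppose that $\Phi_j$ is satisfiable and $\Phi_{1-j}$ is not.

1) The planted channel lies in $\Delta_r$ and is feasible. Under it, $\Pr\{X_1\ne\psi_j(Z_1)\}\le\tau$.

2) Let $\Pi\in\Delta_M$ and a distribution $P_{X^l}$ satisfy $\|P_{X^l}\Pi^{\otimes l}-P_{Z^l}\|\le\xi$. Under this pair, the error probability at the first position is at most $\beta+10\tau$ for "say what you see", and at most $\beta/2+9\tau$ for $f_j$.

**Proof:** For part 1, note that $q$ is proportional to $R_c+\rho R_{e_{1-j}}$. Build $\mathbf X$ from the same phrases and headers, drawing single letters from $qW$ and bodies from the input distributions supplied by Claim 2. Header letters pass through the planted channel unchanged, so the output has law $P_{\mathbf Z}$. Outside test phrases, $X_p\in\{c,e_{1-j}\}$ and $X_p=\psi_j(Z_p)$.

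For part 2, fix a test $Q$. The mean phrase length is at most $2$, so the header of $Q$ occupies positions $1,\dots,l-6$ with probability $\pi_Q\ge\tau/(2l|\mathcal T|)$. Restrict these coordinates to the header, and sum out the last five coordinates if $Q$ is a single-letter test. This operation does not increase the norm, and it maps $P_{Z^l}$ to $\pi_QQ/\|Q\|$. Because the channel is memoryless, it maps $P_{X^l}\Pi^{\otimes l}$ to a vector that $\Pi$ explains. Thus $\Pi$ explains $Q$ within $\xi\|Q\|/\pi_Q\le\gamma$. Claim 3 now gives $\Pi(c,e_{1-j})<\tau$ and $\Pi(e_i,e_i)\ge1-\tau$.

Let $(X,Z')$ be the first input and output under the pair, and let $E=\{c,e_0,e_1\}$. By (14), $\Pr\{Z'\notin E\}\le2\tau$. Since the diagonal of $\Pi$ exceeds $1/2$, it follows that $\Pr\{X\notin E\}\le4\tau$. The events $\{X\in\{e_0,e_1\},Z'\ne X\}$ and $\{(X,Z')=(c,e_{1-j})\}$ each have probability at most $\tau$.

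Outside an event of probability $8\tau$, therefore, either $X=Z'$ or $(X,Z')=(c,e_j)$. In that case neither rule errs unless $Z'=e_j$, and then $f_j$ errs with probability $1/2$. Finally, $\Pr\{Z'=e_j\}\le\beta+2\tau$. □

### B. Algorithm

**Proof of Theorem 2:** Under the hypothesis of Claim 4, that claim and (14) give

$$\beta-2\tau\le\sigma\le\beta+10\tau,\qquad\mu_{0,l}\le\beta/2+9\tau.$$

The instance is therefore denoisable, and an improving algorithm has $\mathcal L\le\beta-10\tau$. Define

$$\lambda_i=\frac1n\sum_{p=1}^n\Pr\{\hat X_p\ne\psi_i(Z_p)\},\qquad i=0,1.$$

Part 1 of Claim 4 gives $\lambda_j\le\beta-9\tau$. The maps $\psi_0$ and $\psi_1$ disagree at both $e_0$ and $e_1$, so $\lambda_0+\lambda_1\ge2\beta-2\tau$. Consequently,

$$\lambda_{1-j}-\lambda_j\ge16\tau. \tag{15}$$

The numbers $\lambda_i$ depend only on the denoiser and on $P_{\mathbf Z}$. They can be estimated by simulation, with no knowledge of the planted channel. An improving algorithm thus identifies the satisfiable formula whenever exactly one of the two is satisfiable. The self-reduction of [4] turns this into an algorithm for 3-SAT.

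Algorithm: Satisfiability from a Denoiser

1. **initialize** $\Phi$ to the input formula, with variables $x_1,\dots,x_\nu$
2. **for** $p=1$ to $\nu$
3. &emsp;Set $\Phi_i=\Phi\wedge(x_p=i)$ for $i=0,1$, and compute the table $P_{Z^l}$
4. &emsp;Estimate $\lambda_0,\lambda_1$ from $O(\tau^{-2}\log\nu)$ independent runs of the denoiser, each stopped at its time bound
5. &emsp;Choose the $i$ with the smaller estimate, and set $x_p=i$ and $\Phi=\Phi_i$
6. **end**
7. Accept if $x_1,\dots,x_\nu$ satisfy the input formula

An unsatisfiable formula is never accepted. Suppose the current formula is satisfiable. If both $\Phi_0$ and $\Phi_1$ are satisfiable, either choice is correct. Otherwise, (15) and Hoeffding's inequality make the choice correct with probability at least $1-1/(10\nu)$. The algorithm therefore decides 3-SAT with bounded error, with room to spare for finite-precision sampling.

For an absolute constant $c_2$ and all large $N$, the instances have $B\le N^{c_2}$. The total running time is at most $N^{c_2}$ times the time bound of the denoiser.

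Given a formula with $\nu_0$ variables, take the growing parameter as small as possible subject to $M\ge50$, $l\ge13$ and $c_1d\log_2N\ge\nu_0$. By (13), the formula can be padded to $\nu$ variables. In range (a), $N$ is polynomial in $\nu_0$, which proves part 1.

In all three ranges, consecutive values of $d\log_2N$ differ by a factor of at most $2$. Hence $d\log_2N\le2\nu_0/c_1$ for large $\nu_0$. If the denoiser runs in time $O(B^{\alpha d})$ and $d\ge1/\alpha$, the total time is

$$O\big(N^{2c_2\alpha d}\big)=O\big(2^{4c_2\alpha\nu_0/c_1}\big).$$

Choose a positive rational $\alpha\le\eta c_1/(4c_2)$, and choose $r_0\ge50$ with $r_0(r_0-1)\ge1/\alpha$. The resulting algorithm contradicts the randomized ETH, which proves part 2. □

### C. Robustness

The lower bound does not depend on words of probability zero. Replace each letter of $\mathbf Z$ independently, with probability $\xi/(2l)$, by a letter drawn from the distribution proportional to $v_0+v_1+[\mathcal H]$. In the resulting hidden Markov process, every letter has conditional probability at least $N^{-O(1)}$ given all the others.

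The planted channel explains the replacement distribution, so it remains feasible. The $l$-block law moves by at most $\xi$, so part 2 of Claim 4 covers every $l$-feasible channel of the new process. Part 1 and (14) hold with $2\tau$ in place of $\tau$. Hence (4) still holds, and (15) holds with $12\tau$. Theorem 2 therefore extends to these processes, described by the original table and the replacement rule.

Nor is the difficulty a shortage of data. From any state of $\mathbf Z$, with probability at least $1-2\tau$, no test phrase starts in the next $2l$ steps. On this event the last $l-1$ letters are i.i.d. with law $q$. The chain thus forgets its state geometrically on the time scale $2l$, and each empirical $l$-block frequency has variance $O(l/n)$.

A sample of length $n=N^{O(1)}$ consequently gives an empirical law within $\xi/2$ of $P_{Z^l}$ with high probability. Consider all source-channel pairs whose output is within $\xi/2$ of this empirical law. They include every feasible pair, and part 2 of Claim 4 applies to each of them. The symbol-by-symbol rule that is minimax over these pairs therefore has worst-case loss at most $\beta/2+9\tau$. The exponent of this sample size does not depend on $d$, whereas the exponent of the running time must.

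## VI. BEYOND INTERVALS OF FEASIBLE CHANNELS

The bisection in [6] rests on a monotonicity property. If $\Pi'$ is feasible and $\Pi'=V\Pi$ for a channel $V$, then $\Pi$ is feasible, because $V$ can be absorbed into the source. This relation is the input-degradedness order of [11]. For a set $F$ of invertible channels, let $F^\uparrow$ consist of the invertible channels $\Pi$ with $\Pi'\Pi^{-1}\ge0$ for some $\Pi'\in F$.

If all channels in $F$ are feasible, then so are all channels in $F^\uparrow$, and they share an output distribution. We show that when a shared output distribution can be chosen interior, nothing else is forced.

*Theorem 3:* Let $F$ be a nonempty compact set of invertible channels. Suppose that some distribution $v$ satisfies $v\Pi'^{-1}>0$ entrywise for all $\Pi'\in F$. Then there is a stationary ergodic process whose set of feasible invertible channels is exactly $F^\uparrow$.

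*Claim 5:* Under these assumptions, for every invertible channel $\Pi\notin F^\uparrow$, some distribution on words of a fixed length is explained by every channel in $F$ but not by $\Pi$.

**Proof:** By compactness, the assumption on $v$ survives small perturbations. We may therefore assume that $v\Pi^{-1}$ has no zero entry. If it has a negative entry, $v$ is the required distribution.

Otherwise, scale the columns of $\Pi^{-1}$ by positive factors to obtain vectors $w_a$, $a\in\mathcal A$, in the hyperplane $\{w:vw=1\}$. For $\Pi'\in F$, let $\Sigma(\Pi')$ be the convex hull of the columns of $\Pi'^{-1}$, scaled in the same way. If all the $w_a$ lay in one $\Sigma(\Pi')$, we would have $\Pi'\Pi^{-1}\ge0$. Hence, using Euclidean distance,

$$\delta=\min_{\Pi'\in F}\sum_a\operatorname{dist}\big(w_a,\Sigma(\Pi')\big)^2>0.$$

Let $\Lambda$ bound the squared distance from every $w_a$ to every point of every $\Sigma(\Pi')$, and take $n>2M\Lambda/\delta$. We use the classical polarization device of replacing a square by an average of cross terms. For $Mn$ vectors $\omega_{a,p}$ in the hyperplane, put

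$$\Psi(\omega)=\frac1{n^2}\sum_a\sum_{p\ne p'}\langle\omega_{a,p}-w_a,\ \omega_{a,p'}-w_a\rangle-\frac\delta2.$$

If all the $\omega_{a,p}$ lie in one $\Sigma(\Pi')$, then so do their averages over $p$. Adding and subtracting the terms with $p=p'$ gives $\Psi(\omega)\ge\delta-M\Lambda/n-\delta/2>0$. On the other hand, $\Psi=-\delta/2$ when $\omega_{a,p}=w_a$ for all $a$ and $p$.

The function $\Psi$ is affine in each argument. Inserting factors $v\omega_{a,p}=1$ turns it into a multilinear form, whose coefficients are a vector $Q$ on $\mathcal A^{Mn}$. The entries of $Q(\Pi'^{-1})^{\otimes Mn}$ are the values of this form at columns of $\Pi'^{-1}$, so they are positive for every $\Pi'\in F$. In particular, $Q$ is nonnegative and nonzero. One entry of $Q(\Pi^{-1})^{\otimes Mn}$ is negative. Normalizing $Q$ proves the claim. □

**Proof of Theorem 3:** We use a category argument in the style of [13]. Let $\mathcal K$ be the set of stationary processes for which every channel in $F$ is feasible. It is compact in the weak topology, and it contains the i.i.d. process with law $v$. Its ergodic members form a $G_\delta$ subset.

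The invertible channels outside $F^\uparrow$ form a relatively open set, and hence a countable union of compact sets $E$. For each such $E$, let $\mathcal O_E$ be the set of processes in $\mathcal K$ with no feasible channel in $E$. Compactness of $E$ makes $\mathcal O_E$ open. By Baire's theorem, it suffices to show that the ergodic members of $\mathcal O_E$ are dense in $\mathcal K$.

By Claim 5 and compactness, there are finitely many distributions $Q_1,\dots,Q_s$, each explained by all of $F$, such that no channel in $E$ explains all of them. Given $P_{\mathbf Z}\in\mathcal K$, let
$$Q=P_{Z^n}\otimes Q_1\otimes\dots\otimes Q_s,$$
a distribution on words of some length $L$. Concatenate independent blocks with law $Q$ and apply a uniformly random shift. The resulting process $P'$ is stationary and ergodic, lies in $\mathcal K$, and tends to $P_{\mathbf Z}$ as $n\to\infty$.

Each of the $L$ phases of $P'$ is ergodic under the $L$-fold shift. Let $A$ be the event that all limiting word frequencies along positive multiples of $L$ agree with those of the unshifted phase. Then $A$ has positive probability and does not depend on $Z_1^L$. Conditioned on $A$, the process has the law of the unshifted phase, so $Z_1^L$ has law $Q$.

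If $\Pi$ is feasible for $P'$, memorylessness implies that the law of $Z_1^L$ given $A$ is the output of $\Pi$ for the law of $X_1^L$ given $A$. Thus $\Pi$ explains $Q$ and its marginals $Q_1,\dots,Q_s$, so $\Pi\notin E$. Hence $P'\in\mathcal O_E$. □

*Example 1:* Consider binary channels with crossover probabilities $(\delta_0,\delta_1)\in[0,U]^2$. The uniform distribution is interior for all of them, and the order above is the coordinatewise one. Every nonempty compact downward-closed subset of $[0,U]^2$ is therefore the feasible part of this square for some stationary ergodic process.

In particular, take the downward closures of the nonempty subsets of $\{(pU/n,(n-p)U/n):0\le p\le n\}$. These are $2^{n+1}-1$ feasible sets at pairwise Hausdorff distance at least $U/n$. Locating the feasible set to accuracy $\zeta$ from yes-or-no feasibility tests thus requires $\Omega(1/\zeta)$ tests in the worst case. For the symmetric channel, bisection needs only $O(\log(1/\zeta))$.

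## VII. CONCLUSIONS

For polytopes of channels with error probabilities below $1/2$, efficient computation of the minimax denoiser of [6], [7] extends from one parameter to any fixed number $d$, at a cost of $B^{O(d)}$. Under the randomized ETH, this exponent is optimal up to a constant factor for large $d$, even if one asks only for a fixed improvement over the noisy data. When nothing is assumed beyond a bound on the error probability, "say what you see" has the best constant approximation ratio attainable in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

These are worst-case statements. They are consistent with a running time linear in the data size when the alphabet is fixed and $l$ grows slowly enough. They also leave open whether natural assumptions on the source restore tractability. Theorem 3 shows that stationarity and ergodicity alone give the feasible set essentially no structure beyond monotonicity.

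## REFERENCES

[1] H. Ahn and T. Moon, "Iterative channel estimation for discrete denoising under channel uncertainty," arXiv:1902.08921, 2019.

[2] S. Arora, R. Ge, R. Kannan, and A. Moitra, "Computing a nonnegative matrix factorization – provably," in *Proc. STOC*, 2012.

[3] H. Dell, T. Husfeldt, D. Marx, N. Taslaman, and M. Wahlén, "Exponential time complexity of the permanent and the Tutte polynomial," *ACM Trans. Algorithms*, vol. 10, 2014.

[4] S. Even, A. L. Selman, and Y. Yacobi, "The complexity of promise problems with applications to public-key cryptography," *Information and Control*, vol. 61, 1984.

[5] M. Frey, J. H. Manton, and J. Zhu, "Universal denoising without channel knowledge," arXiv:2607.28948, 2026.

[6] G. M. Gemelos, S. Sigurjónsson, and T. Weissman, "Algorithms for discrete denoising under channel uncertainty," arXiv:cs/0508060, 2005.

[7] G. M. Gemelos, S. Sigurjónsson, and T. Weissman, "Universal minimax discrete denoising under channel uncertainty," arXiv:cs/0504060, 2005.

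[8] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[9] R. Impagliazzo and R. Paturi, "On the complexity of $k$-SAT," *J. Comput. Syst. Sci.*, vol. 62, 2001.

[10] D. Lokshtanov, D. Marx, and S. Saurabh, "Slightly superexponential parameterized problems," in *Proc. SODA*, 2011.

[11] R. Nasser, "On the input-degradedness and input-equivalence between channels," in *Proc. IEEE ISIT*, 2017.

[12] J. Nötzel and A. Winter, "Information theoretic principles of universal discrete denoising," arXiv:1705.08394, 2017.

[13] K. R. Parthasarathy, "On the category of ergodic measures," *Illinois J. Math.*, vol. 5, 1961.

[14] J. Renegar, "On the computational complexity and geometry of the first-order theory of the reals, Part I," *J. Symbolic Comput.*, vol. 13, 1992.

[15] Y. Shitov, "A universality theorem for nonnegative matrix factorizations," arXiv:1606.09068, 2016.

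[16] S. A. Vavasis, "On the complexity of nonnegative matrix factorization," *SIAM J. Optim.*, vol. 20, 2009.

[17] T. Weissman, E. Ordentlich, G. Seroussi, S. Verdú, and M. J. Weinberger, "Universal discrete denoising: Known channel," *IEEE Trans. Inf. Theory*, vol. 51, 2005.
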